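\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcN}{\mathcal N}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcZ}{\mathcal Z}
\newcommand{\PrM}{\mathfrak P}
\newcommand{\ett}{\mathbf 1}

\begin{document}

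\title{Reflected BSDEs in Infinite Horizon:\\ Running Costs in Place of Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reflected backward stochastic differential equations on $[0,\infty)$, in a Brownian filtration, with a continuous barrier and a driver that has a stochastic Lipschitz coefficient $L$ in $z$. Perninge proved existence and uniqueness for data that decay at infinity. We extend his theorem to a class of data that need not decay, by showing that reflection turns a running cost into an explicit discount. For bounded barriers and drivers that are non-increasing in $y$, the resulting criterion is exact when $L$ and the lower bound on the cost are deterministic and the latter is not integrable: bounded solutions are unique for all such data if and only if a family of series diverges. With unit cost this is the case if $L_t=o(\sqrt{\log t})$, and it is not if $L_t$ is of order $\sqrt{\log t}$. We also solve robust optimal stopping problems with drifts of linear growth and an arbitrarily small discount rate, provided that the running cost grows two orders faster than the terminal reward. If the cost is also bounded away from zero, no discounting is needed.
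\end{abstract}

\section{Introduction}
Non-linear backward stochastic differential equations (BSDEs) go back to \cite{PP}, and their reflected version (RBSDEs), which describes optimal stopping, to \cite{EK}. In infinite horizon, RBSDEs were solved in \cite{HLW} for deterministic Lipschitz coefficients that satisfy integrability conditions in time. Perninge \cite{Per} allowed stochastic, unbounded coefficients. He considered the equation
\begin{align}\label{eq:rbsde}
\begin{cases}
Y_t=Y_T+\int_t^Tf(s,Y_s,Z_s)ds-\int_t^TZ_sdW_s+K_T-K_t,\quad 0\le t\le T<\infty,\\
Y_t\ge S_t,\ t\geq 0,\quad\mbox{and}\quad\int_0^\infty(Y_t-S_t)dK_t=0,
\end{cases}
\end{align}
together with the condition $Y_T\to0$. His main result \cite[Proposition 3.5]{Per} gives a unique solution under two hypotheses. First, every drift bounded by the Lipschitz coefficient $L$ of $f$ in $z$ must define a change of measure on each finite horizon. Second, $S^+$ and the tail integrals of $|f(\cdot,0,0)|$ must decay in a weighted $L^2$ sense, uniformly over these measures.

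Related results hold for RBSDEs with a random horizon and constant coefficients \cite{LRTY}, where a similar family of measures is used, and for RBSDEs with unbounded horizon in general filtrations \cite{Kli,PR}. The restrictiveness of the first hypothesis of \cite{Per} is pointed out in \cite{PR}. Without reflection, a weighted $L^p$ theory for unbounded stochastic coefficients was recently developed in \cite{ZLHF,ZZF}. These works prescribe a terminal value and impose integrability on the driver over the whole horizon. Alternatively, one can take the driver strictly decreasing in $y$, as in \cite{BH}, which amounts to discounting. Neither approach covers an undiscounted problem as simple as
\begin{align}\label{eq:model}
f(t,y,z)=-1+g(t,z),\qquad g(t,0)=0,\qquad S\mbox{ bounded}.
\end{align}

In Markovian optimal stopping it is well understood that a running cost can replace discounting; see \cite{PS} for the linear case and \cite{JPS,JS} for the risk-sensitive case. For a general driver there is an obstruction. The cost is visible under the measure that linearizes $f$ between $Z$ and $0$. Two solutions, however, are compared under the measure that linearizes $f$ between $Z$ and $Z'$, and under that measure a solution may avoid the barrier forever. We quantify this effect and obtain three results.

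\begin{enumerate}[(1)]
\item Theorem~\ref{thm:main} gives a unique solution of \eqref{eq:rbsde} between a subsolution and a supersolution, with no condition at infinity. The weighted gap between the two need not decay. It only has to be small compared with $e^{R}$, where $R$ is an explicit non-decreasing process generated by the running cost. The case $R\equiv0$ already contains \cite[Proposition 3.5]{Per} (Corollary~\ref{cor:per}), and it requires neither second moments nor the first hypothesis above.
\item Theorem~\ref{thm:sharp} shows that the criterion is exact for bounded solutions. Consider all drivers that are non-increasing in $y$, are $L$-Lipschitz in $z$ and satisfy $f(t,0,0)\le-c_t$, and all bounded barriers $S\ge0$. Suppose that $c\geq0$, that $\int_0^\infty c_tdt=\infty$, and that the value $\Lambda(u)$ of $\int_0^\cdot L_t^2dt$ at the time when $\int_0^\cdot c_tdt$ reaches $u$ is deterministic. Then bounded solutions are unique for all these data if and only if
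\begin{align}\label{eq:test}
\sum_{k\ge0}\exp\big(\Lambda(ka)-\Lambda((k+1)a)\big)=\infty\quad\mbox{for every }a>0.
\end{align}
When \eqref{eq:test} fails, even the condition $Y_T\to0$ does not restore uniqueness. For \eqref{eq:model} the critical growth of $L_t$ is $\sqrt{\log t}$.
\item Theorem~\ref{thm:game} gives a saddle point for a robust stopping problem with bounded volatility, drift of linear growth and terminal reward of growth order $q$. In \cite[Theorem 4.7]{Per} the discount rate has to exceed a threshold set by the growth of the drift and the rewards. We allow every constant rate $\rho>0$, and assume instead that the controller can impose a running cost of order $q+2$. If this cost is bounded away from zero, $\rho=0$ is allowed as well. For $\rho\le q$, uniqueness for the associated RBSDE can fail with any smaller exponent.
\end{enumerate}

Several of the tools are borrowed. Comparison by linearization and change of measure is used as in \cite{BH,Per}, and truncation by stopping times as in \cite{Per}. The construction of extremal solutions from monotone finite horizon approximations is standard; compare \cite{JS}. Condition \eqref{eq:sweep} below is modelled on Serrin's sweeping principle for elliptic equations, and exponential test functions are the usual device for absorbing gradient terms \cite{Kob}. The new ingredients are the exit estimate of Lemma~\ref{lem:exit} and the counterexample that matches it. We do not treat the more general filtrations, or the more general growth in $y$, of \cite{Kli,PR,ZLHF,ZZF}.

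Section~\ref{sec:prel} fixes notation and recalls the finite horizon theory. Section~\ref{sec:main} contains the first two results, and Section~\ref{sec:game} the application.

\section{Preliminaries}\label{sec:prel}
Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\mcF,\Prob)$, with augmented natural filtration $(\mcF_t)_{t\ge0}$. All processes are progressively measurable. We use the following conventions.
\begin{itemize}
\item $\mcT$ is the set of stopping times with values in $[0,\infty]$. A \emph{localizing sequence} is a non-decreasing sequence of bounded stopping times $\eta_n$ with $\eta_n\to\infty$ a.s. A process is \emph{locally bounded} if, for some localizing sequence, it is bounded by a constant on each $[0,\eta_n]$.
\item $\mcS^2([0,\eta])$ is the space of continuous processes with $\E[\sup_{t\le\eta}|Y_t|^2]<\infty$, and $\mcH^2([0,\eta])$ is the space of $\R^d$-valued processes with $\E[\int_0^\eta|Z_t|^2dt]<\infty$.
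\item For $L\ge0$, $\mcZ^L$ is the set of $\R^d$-valued processes $\zeta$ with $|\zeta|\le L$. We write $W^\zeta:=W-\int_0^\cdot\zeta_sds$ and $\mcE(\zeta*W)_t:=\exp(\int_0^t\zeta_sdW_s-\frac12\int_0^t|\zeta_s|^2ds)$.
\item If $\zeta\in\mcZ^L$ and $\eta$ is a finite stopping time with $\int_0^\eta L_s^2ds$ bounded, then $d\bbQ^\zeta_\eta:=\mcE(\zeta*W)_\eta d\Prob$ defines a probability measure, whose density has moments of all orders. Under it, $W^\zeta$ is a Brownian motion up to $\eta$. These measures are consistent in $\eta$, so we write $\E^\zeta$ for the $\bbQ^\zeta_\eta$-expectation of an $\mcF_\eta$-measurable variable.
\item $C$ denotes a constant whose value may change. Inequalities between drifts hold $dt\times d\Prob$-a.e.
\end{itemize}
A \emph{solution} of \eqref{eq:rbsde} is a triple $(Y,Z,K)$ satisfying the equation, where $Y$ and $K$ are continuous, $K$ is non-decreasing with $K_0=0$, and $\int_0^T|Z_s|^2ds<\infty$ a.s.\ for all $T$. As $Y$ determines $Z$ and $K$, we also call $Y$ a solution. Solutions on $[0,\eta]$ are defined in the same way.

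\subsection{Prior results on RBSDEs}
\begin{thm}[El Karoui et al.\ \cite{EK}]\label{thm:EK}
Let $\eta$ be a bounded stopping time. Suppose that on $[0,\eta]$ the driver $f$ is Lipschitz in $(y,z)$ with a deterministic constant, that $\E[\int_0^\eta|f(s,0,0)|^2ds]<\infty$, and that $S$ is continuous with $S^+\in\mcS^2([0,\eta])$. For every $\xi\in L^2(\mcF_\eta)$ with $\xi\ge S_\eta$ there is a unique solution $(Y,Z,K)\in\mcS^2([0,\eta])\times\mcH^2([0,\eta])\times\mcS^2([0,\eta])$ on $[0,\eta]$ with $Y_\eta=\xi$. It depends continuously on $\xi\in L^2(\mcF_\eta)$.
\end{thm}
The horizon in \cite{EK} is deterministic. The version above follows by using the driver $\ett_{[0,\eta]}f$ and the barrier $S_{\cdot\wedge\eta}$, for which the solution is constant after $\eta$.

\section{Reflected BSDEs with a running cost in infinite horizon}\label{sec:main}
The following local conditions are in force in the whole section.
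\begin{ass}\label{ass:local}
The barrier $S$ is continuous, and $\int_0^T|f(s,0,0)|^2ds<\infty$ a.s.\ for all $T$. There are locally bounded processes $\mu$, $L^y\geq0$ and $L\geq0$ such that, for all $t,y,y',z,z'$,
\begin{align*}
|f(t,y,z)-f(t,y',z')|&\le L^y_t|y-y'|+L_t|z-z'|,\\
(y-y')(f(t,y,z)-f(t,y',z))&\le\mu_t|y-y'|^2.
\end{align*}
\end{ass}
We put $M_t:=\int_0^t\mu_sds$. A bounded stopping time $\eta$ is \emph{regular} if $\mu$, $L^y$, $L$, $S$ and $\int_0^\cdot|f(s,0,0)|^2ds$ are bounded on $[0,\eta]$.

\begin{defn}
Write a continuous semimartingale $U$ as $dU=-f(t,U,Z^U)dt+Z^UdW-dK^U$, with $K^U$ of finite variation. It is a \emph{supersolution} if $U\ge S$ and $dK^U\ge0$, and a \emph{subsolution} if $\ett_{[U>S]}dK^U\le0$.

A \emph{band} consists of a subsolution $U^0$, a supersolution $U^1\ge U^0$, and a localizing sequence $(\eta_n)$ of regular times such that $U^0$ and $U^1$ are bounded on each $[0,\eta_n]$. Its \emph{width} is $G:=U^1-U^0$. A process $Y$ is \emph{in the band} if $U^0\le Y\le U^1$.
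\end{defn}
A solution is both a sub- and a supersolution, and every continuous semimartingale below $S$ is a subsolution. When $Y$ is given and $\sigma\in\mcT$, we write
\[
D_\sigma:=\inf\{t\ge\sigma:Y_t\le S_t\}.
\]

\subsection{Comparison and extremal solutions}
\begin{lem}\label{lem:comp}
Let $\eta$ be regular. Let $Y$ be a subsolution and $Y'$ a supersolution on $[0,\eta]$, both in $\mcS^2([0,\eta])$, with martingale integrands $Z$ and $Z'$. Put $\zeta:=L\frac{Z-Z'}{|Z-Z'|}\ett_{[Z\ne Z']}$. Then, for every stopping time $\sigma\le\eta$,
\[
e^{M_\sigma}(Y_\sigma-Y'_\sigma)^+\le\E^\zeta\big[e^{M_\eta}(Y_\eta-Y'_\eta)^+\ett_{[D_\sigma>\eta]}\,\big|\,\mcF_\sigma\big].
\]
In particular, $Y_\eta\le Y'_\eta$ implies $Y\le Y'$ on $[0,\eta]$.
\end{lem}
\begin{proof}
Let $\delta:=Y-Y'$ and $\tau:=\inf\{t\ge\sigma:\delta_t\le0\}\wedge\eta$. On $[\sigma,\tau)$ we have $Y>Y'\ge S$. There, $dK^Y\le0\le dK^{Y'}$ and $f(t,Y,Z)-f(t,Y',Z')\le\mu\delta+\zeta\cdot(Z-Z')$. It follows that $e^M\delta^+$ is a local $\bbQ^\zeta_\eta$-submartingale on $[\sigma,\tau]$. Its supremum is $\bbQ^\zeta_\eta$-integrable by the Cauchy--Schwarz inequality, so it is a submartingale. Finally, $\delta_\tau>0$ forces $\tau=\eta$ and $Y>S$ on $[\sigma,\eta]$.
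\end{proof}

\begin{lem}\label{lem:limit}
Let $(\eta_n)$ be a localizing sequence of regular times, and let $Y^n$ be solutions on $[0,\eta_n]$ given by Theorem~\ref{thm:EK}. Suppose that for each $l$ the sequence $(Y^n)_{n\ge l}$ is monotone and uniformly bounded on $[0,\eta_l]$. Then it converges in each $\mcS^2([0,\eta_l])$ to a solution of \eqref{eq:rbsde}.
\end{lem}
\begin{proof}
The variables $Y^n_{\eta_l}\ge S_{\eta_l}$ converge in $L^2$. By Theorem~\ref{thm:EK}, the triples $(Y^n,Z^n,K^n)$ converge on $[0,\eta_l]$ to a solution on that interval. The limits are consistent in $l$.
\end{proof}

\begin{prop}\label{prop:crit}
Every band contains a solution of \eqref{eq:rbsde}. Suppose that
\begin{align}\label{eq:crit}
\liminf_{n\to\infty}\E^\zeta\big[e^{M_{\eta_n}}G_{\eta_n}\ett_{[D_\sigma>\eta_n]}\big]=0
\end{align}
for every solution $Y$ in the band, every $\zeta\in\mcZ^L$, every $l$ and every stopping time $\sigma\le\eta_l$. Then the band contains exactly one solution $Y$. Moreover, if $Y^n$ is the solution on $[0,\eta_n]$ with any terminal value between $(U^0\vee S)_{\eta_n}$ and $U^1_{\eta_n}$, then $Y^n\to Y$ in each $\mcS^2([0,\eta_l])$.
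\end{prop}
\begin{proof}
Let $\underline Y^n$ and $\overline Y^n$ be the solutions on $[0,\eta_n]$ with terminal values $(U^0\vee S)_{\eta_n}$ and $U^1_{\eta_n}$. Lemma~\ref{lem:comp} gives
\[
U^0\vee S\le\underline Y^n\le Y^n\le\overline Y^n\le U^1\quad\mbox{on }[0,\eta_n].
\]
The restrictions of $\underline Y^{n+1}$, of $\overline Y^{n+1}$ and of any solution in the band are admissible choices of $Y^n$. Hence $\underline Y^n$ increases and $\overline Y^n$ decreases. By Lemma~\ref{lem:limit} their limits $\underline Y$ and $\overline Y$ are solutions in the band, and every other such solution lies between them.

Apply Lemma~\ref{lem:comp} to $\overline Y$ and $\underline Y$ with $\sigma=t\wedge\eta_l$ and $\eta=\eta_n$, $n\ge l$. The process $\zeta$ does not depend on $n$, so \eqref{eq:crit} yields $\E^\zeta[e^{M_\sigma}(\overline Y_\sigma-\underline Y_\sigma)]=0$. Thus $\overline Y=\underline Y$, and both remaining claims follow.
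\end{proof}

\subsection{Existence and uniqueness}
The indicator in \eqref{eq:crit} is what allows us to dispense with decay. To estimate it we need a notion of running cost relative to a band.

\begin{defn}\label{def:cost}
Let $\sigma_0\in\mcT$ and let $c$ be a real process that is bounded on each $[0,\eta_n]$. The band has \emph{cost rate $c$ after $\sigma_0$} if, on $[\sigma_0,\infty)$, we have $G>0$, $dU^i=b^idt+Z^idW$ for $i=0,1$, and
\begin{align}\label{eq:sweep}
b^\theta_t+f(t,U^\theta_t,Z^\theta_t)\le-c_tG_t\quad\mbox{for all }\theta\in[0,1].
\end{align}
Here $(U^\theta,b^\theta,Z^\theta):=(1-\theta)(U^0,b^0,Z^0)+\theta(U^1,b^1,Z^1)$. On $[\sigma_0,\infty)$ we then put
\[
\tilde L:=2L+|Z^1-Z^0|/G.
\]
\end{defn}
For the constant band $U^0=0$, $U^1=1$, condition \eqref{eq:sweep} reads $f(t,y,0)\le-c_t$ for $y\in[0,1]$. For $\sigma_0=\infty$ the definition imposes nothing on the band.

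\begin{defn}\label{def:R}
Let the band have cost rate $c\ge0$ after $\sigma_0$, and put $\sigma_k:=\inf\{t\ge\sigma_0:\int_{\sigma_0}^tc_sds\ge2k\}$. Let $x_k$ be $\mcF_{\sigma_k}$-measurable variables with values in $[0,\infty]$ such that
\[
\frac12\int_{\sigma_k}^{\sigma_{k+1}}\tilde L_s^2ds\le x_k\quad\mbox{on }[\sigma_k<\infty].
\]
We call
\[
R_t:=\sum_{k\ge0}p_k\ett_{[\sigma_k<t]},\qquad p_k:=\tfrac12e^{-2x_k-2},
\]
an \emph{implicit discount} of the band.
\end{defn}
Note that $R$ is bounded on each $[0,\eta_n]$, because $c$ is. The choice $\sigma_0=\infty$ shows that $R\equiv0$ is an implicit discount of every band.

\begin{ass}\label{ass:main}
There is a band with an implicit discount $R$ such that, for every $\zeta\in\mcZ^L$ and every $\varepsilon>0$,
\[
\liminf_{n\to\infty}\E^\zeta\Big[\big(e^{M_{\eta_n}}G_{\eta_n}-\varepsilon e^{R_{\eta_n}}\big)^+\Big]=0.
\]
\end{ass}

In the next two lemmas, $Y$ is a solution on $[0,\eta_n]$ that lies in the band, $\sigma\le\eta_n$ is a stopping time, and $\zeta\in\mcZ^L$ is arbitrary.

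\begin{lem}\label{lem:w}
Let the band have cost rate $c$, of any sign, after $\sigma_0$. On $[\sigma\vee\sigma_0,D_\sigma\wedge\eta_n]$ the process $w:=(Y-U^0)/G\in[0,1]$ satisfies
\[
dw=\nu\,dt+z\,dW^\zeta\quad\mbox{with}\quad\nu\ge c-\tilde L|z|.
\]
\end{lem}
\begin{proof}
On this interval $K$ is constant, so $w$ is an It\^o process, say $dw=\nu^0dt+z\,dW$. Use the superscript $w$ for evaluation at $\theta=w_t$. It\^o's formula for $Y=U^0+wG=U^w$ gives
\[
Z=Z^w+Gz,\qquad -f(t,U^w,Z^w+Gz)=b^w+G\nu^0+z\cdot(Z^1-Z^0).
\]
By \eqref{eq:sweep} and the Lipschitz condition, $G\nu^0\ge cG-LG|z|-|Z^1-Z^0||z|$. It remains to note that $\nu=\nu^0+\zeta\cdot z\ge\nu^0-L|z|$.
\end{proof}

\begin{lem}\label{lem:exit}
If $R$ is an implicit discount of the band, then $\E^\zeta[\exp(R_{D_\sigma\wedge\eta_n}-R_\sigma)]\le2$.
\end{lem}
\begin{proof}
We work under $\bbQ^\zeta_{\eta_n}$. Put $\tau:=D_\sigma\wedge\eta_n$ and $B_k:=[\sigma\le\sigma_k<\tau,\ x_k<\infty]\in\mcF_{\sigma_k}$, so that $R_\tau-R_\sigma=\sum_kp_k\ett_{B_k}$. On $B_k$ let $\lambda:=x_k+1$ and, for $t\in[\sigma_k,\sigma_{k+1}\wedge\tau]$, define
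\[
u^k_t:=\frac12\exp\Big(\lambda(w_t-1)-\lambda\int_{\sigma_k}^tc_sds+\frac12\int_{\sigma_k}^t\tilde L_s^2ds-x_k\Big).
\]
Then $0<u^k\le\frac12$. By Lemma~\ref{lem:w}, the drift of $u^k$ is
\[
u^k\big(\lambda(\nu-c)+\tfrac12\tilde L^2+\tfrac12\lambda^2|z|^2\big)\ge\tfrac12u^k(\tilde L-\lambda|z|)^2\ge0,
\]
so $u^k$ is a bounded submartingale. Since $0\le w\le1$,
\begin{align}\label{eq:ends}
u^k_{\sigma_k}\ge\tfrac12e^{-\lambda-x_k}=e\,p_k,\qquad\mbox{and}\qquad u^k_{\sigma_{k+1}}\le\tfrac12e^{-2\lambda}=p_k\quad\mbox{if }\sigma_{k+1}\le\tau.
\end{align}
Define the $\mcF_{\sigma_{k+1}}$-measurable variables
\[
\pi_k:=e^{p_k}\,\frac{1-u^k_{\sigma_{k+1}\wedge\tau}}{1-p_k}\quad\mbox{on }B_k,\qquad\pi_k:=1\quad\mbox{off }B_k.
\]
For $0\le p<1/e$ we have $e^p\le1+(e-1)p\le(1-p)/(1-ep)$. The submartingale property and the first bound in \eqref{eq:ends} therefore give $\E^\zeta[\pi_k|\mcF_{\sigma_k}]\le1$. Consequently $\E^\zeta[\pi_0\cdots\pi_m]\le1$ for all $m$.

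By the second bound in \eqref{eq:ends}, $\pi_k\ge e^{p_k}$ on $B_k\cap[\sigma_{k+1}\le\tau]$. The event $B_k\cap[\sigma_{k+1}>\tau]$ occurs for at most one $k$, and on it $\pi_k\ge\frac12e^{p_k}$. Hence $\pi_0\cdots\pi_m\ge\frac12\exp(\sum_{k\le m}p_k\ett_{B_k})$, and monotone convergence concludes the proof.
\end{proof}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:local} and~\ref{ass:main}, equation \eqref{eq:rbsde} has exactly one solution $Y$ in the band. The finite horizon solutions $Y^n$ of Proposition~\ref{prop:crit} converge to $Y$ in each $\mcS^2([0,\eta_l])$, and for every $\varepsilon>0$,
\[
|Y_0-Y^n_0|\le2\varepsilon+\sup_{\zeta\in\mcZ^L}\E^\zeta\Big[\big(e^{M_{\eta_n}}G_{\eta_n}-\varepsilon e^{R_{\eta_n}}\big)^+\Big].
\]
\end{thm}
\begin{proof}
Take a solution on $[0,\eta_n]$ in the band, and $\sigma\le\eta_l$ with $l\le n$. We have
\[
e^{M_{\eta_n}}G_{\eta_n}\ett_{[D_\sigma>\eta_n]}\le\varepsilon e^{R_{D_\sigma\wedge\eta_n}}+\big(e^{M_{\eta_n}}G_{\eta_n}-\varepsilon e^{R_{\eta_n}}\big)^+.
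\]
By Lemma~\ref{lem:exit}, the first term on the right has $\E^\zeta$-expectation at most $2\varepsilon\|e^{R_\sigma}\|_\infty$. Taking the lower limit in $n$ and then letting $\varepsilon\to0$ proves \eqref{eq:crit}, so Proposition~\ref{prop:crit} applies. For the error bound take $\sigma=0$, where $R_0=0$, and combine the same estimate with Lemma~\ref{lem:comp}, applied to $(Y,Y^n)$ and to $(Y^n,Y)$.
\end{proof}

We next recover the result of \cite{Per}. Suppose that $\mcE(\zeta*W)$ is a martingale for every $\zeta\in\mcZ^L$, and let $\PrM$ be the set of measures $\mcE(\zeta*W)_Td\Prob$ with $\zeta\in\mcZ^L$ and $T>0$. Let $\mcN$ be the class of continuous processes $X$ for which
\[
n_X(T):=\sup_{\bbQ\in\PrM}\E^\bbQ\Big[\sup_{t\ge T}e^{2M_t}|X_t|^2\Big]^{1/2}
\]
is finite at $T=0$ and tends to $0$ as $T\to\infty$. The hypotheses of the following corollary are implied by \cite[Assumption 3.1]{Per}, with $\bar K=\bar K^f+\bar K^S$, and $\mcN$ is the solution class used there.\footnote{The notation section of \cite{Per} takes $\zeta$ c\`adl\`ag. We read the assumption for all progressively measurable $\zeta$, since it is applied there to linearization coefficients of this kind.}

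\begin{cor}\label{cor:per}
In this setting, suppose that $\mu\ge0$ and that some $\bar K\in\mcN$ satisfies
\[
\E^\bbQ\Big[\int_t^\infty e^{M_s-M_t}|f(s,0,0)|ds+\sup_{s\ge t}e^{M_s-M_t}S_s^+\,\Big|\,\mcF_t\Big]\le\bar K_t,\qquad t\ge0,\ \bbQ\in\PrM.
\]
Then Assumption~\ref{ass:main} holds with $R\equiv0$. Equation \eqref{eq:rbsde} has a unique solution in $\mcN$, and $Y_T\to0$ a.s.
\end{cor}
\begin{proof}
Let $X\in\mcN$, $\zeta\in\mcZ^L$, and let $(\eta_n)$ be any localizing sequence of regular times. As $\bbQ^\zeta_{\eta_n}\in\PrM$,
\[
\E^\zeta\big[e^{M_{\eta_n}}|X_{\eta_n}|\big]\le n_X(T)+n_X(0)\,\E\big[\mcE(\zeta*W)_T\ett_{[\eta_n<T]}\big]^{1/2}.
\]
Letting $n\to\infty$ and then $T\to\infty$, we obtain
\begin{align}\label{eq:decay}
\E^\zeta\big[e^{M_{\eta_n}}|X_{\eta_n}|\big]\to0.
\end{align}

Choose $(\eta_n)$ so that $\bar K$ is bounded on each $[0,\eta_n]$. Let $V^n$ be the solution on $[0,\eta_n]$ with driver $g(t,y,z):=|f(t,0,0)|+\mu_ty+L_t|z|$, barrier $S^+$ and terminal value $S^+_{\eta_n}$. Choose $\zeta\in\mcZ^L$ with $\zeta\cdot Z^{V^n}=L|Z^{V^n}|$. On $[t\le\eta_n]$ let $\tau$ be the first time after $t$ at which $V^n=S^+$. Then
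\[
0\le V^n_t=\E^\zeta\Big[\int_t^\tau e^{M_s-M_t}|f(s,0,0)|ds+e^{M_\tau-M_t}S^+_\tau\,\Big|\,\mcF_t\Big]\le\bar K_t.
\]
By Lemmas~\ref{lem:comp} and~\ref{lem:limit}, $V^n$ increases to a solution $V\le\bar K$ for the data $(g,S^+)$. For $y\ge0$ we have $f(t,y,z)\le g(t,y,z)$ and $f(t,-y,-z)\ge-g(t,y,z)$. Hence $U^0=-V$ and $U^1=V$ form a band, and \eqref{eq:decay} gives Assumption~\ref{ass:main} with $R\equiv0$.

The solution in this band is dominated by $\bar K$. It therefore belongs to $\mcN$, and it tends to $0$ because $M\ge0$. If $Y$ and $Y'$ are any two solutions in $\mcN$, choose $(\eta_n)$ so that both are bounded on each $[0,\eta_n]$. Lemma~\ref{lem:comp} and \eqref{eq:decay} with $X=Y-Y'$ give $Y\le Y'$, and by symmetry $Y=Y'$.
\end{proof}

\subsection{An exact criterion for bounded solutions}
Let $c$ and $L$ be non-negative, locally bounded processes with $\int_0^\infty c_tdt=\infty$ a.s. Let $\mcD(c,L)$ be the set of pairs $(f,S)$ that satisfy Assumption~\ref{ass:local} with $\mu=0$ and this $L$, and for which $f(t,0,0)\le-c_t$ and $S$ is non-negative and bounded. Put
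\[
s(u):=\inf\Big\{t\geq 0:\int_0^tc_rdr\ge u\Big\},\qquad\Lambda(u):=\int_0^{s(u)}L_t^2dt,\qquad\Delta_k(a):=\Lambda((k+1)a)-\Lambda(ka).
\]
The function $\Lambda$ is deterministic if $c$ and $L$ are. It is also deterministic if $c$ is random and $L_t^2=c_t\,h(\int_0^tc_rdr)$ for a deterministic function $h$.

\begin{thm}\label{thm:sharp}
For every $(f,S)\in\mcD(c,L)$, equation \eqref{eq:rbsde} has a bounded solution. If $\Lambda$ is deterministic, the following are equivalent:
\begin{enumerate}[(a)]
\item $\sum_ke^{-\Delta_k(a)}=\infty$ for every $a>0$.
\item For every $(f,S)\in\mcD(c,L)$ there is exactly one bounded solution.
\item For every $(f,S)\in\mcD(c,L)$ there is at most one bounded solution with $Y_T\to0$ a.s.
\end{enumerate}
If (a) fails, then (c) fails for a driver of the form $f(t,y,z)=-c_t-L_t(z_1-\beta_t)^+$ with $\beta\ge0$.
\end{thm}
\begin{proof}
For every constant $\ell>0$ with $S\le\ell$, the processes $U^0=0$ and $U^1=\ell$ form a band; we choose $(\eta_n)$ so that $c$ is bounded on each $[0,\eta_n]$. Existence follows from Proposition~\ref{prop:crit}. Clearly (b) implies (c).

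\medskip\noindent\emph{(a) implies (b).} Any two bounded solutions lie in one such band. It has cost rate $c/\ell$ after $\sigma_0=0$, and $\tilde L=2L$. In Definition~\ref{def:R} we have $\sigma_k=s(2k\ell)$ and may take $x_k=2\Delta_k(2\ell)$. Since $\Delta_k(8\ell)=\sum_{j=4k}^{4k+3}\Delta_j(2\ell)$,
\[
e^{-\Delta_k(8\ell)}\le\sum_{j=4k}^{4k+3}e^{-4\Delta_j(2\ell)},
\]
so (a) gives $\sum_kp_k=\infty$. Given $\varepsilon>0$, choose $m$ with $\varepsilon\exp(p_0+\dots+p_m)\ge\ell$. As $\int_0^{\sigma_m}L_t^2dt$ is a constant,
\[
\E^\zeta\big[(\ell-\varepsilon e^{R_{\eta_n}})^+\big]\le\ell\,\E^\zeta\big[\ett_{[\eta_n\le\sigma_m]}\big]=\ell\,\bbQ^\zeta_{\sigma_m}(\eta_n\le\sigma_m)\to0.
\]
Theorem~\ref{thm:main} now gives (b).

\medskip\noindent\emph{(c) implies (a).} Suppose that $\sum_ke^{-\Delta_k(a')}<\infty$. Put $a:=8a'$, $\Delta_k:=\Delta_k(a)$ and $s_k:=s(ka)$. The times $s_k$ are finite and tend to infinity. By convexity, $e^{-\Delta_k/8}\le\frac18\sum_{j=8k}^{8k+7}e^{-\Delta_j(a')}$. We can thus fix $k_*$ with
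\begin{align}\label{eq:tail}
\sum_{k\ge k_*}e^{-\Delta_k/8}\le\tfrac14.
\end{align}
In particular $\Delta_k\ge1$ for $k\ge k_*$. Let $e_1$ be the first unit vector, $\zeta:=-Le_1$ and $\bbQ_k:=\bbQ^\zeta_{s_k}$.

\emph{Step 1: a bounded process with drift $c$.} We define
\[
X_t:=4a+1+\int_0^tc_rdr+\int_0^t\hat\beta_rdW^1_r
\]
recursively. Let $\hat\beta:=0$ on $[0,s_{k_*}]$, so that $X_{s_{k_*}}=m:=(k_*+4)a+1$. For $k\ge k_*$ and $t\in(s_k,s_{k+1}]$ let
\[
h_k:=X_{s_k}-m+a,\qquad\hat\beta_t:=\frac{h_kL_t}{\Delta_k},\qquad N^k_t:=\int_{s_k}^t\hat\beta_r(dW^1_r+L_rdr).
\]
Then
\begin{align}\label{eq:X}
X_t=X_{s_k}+\int_{s_k}^tc_rdr-\frac{h_k}{\Delta_k}\int_{s_k}^tL_r^2dr+N^k_t,\qquad X_{s_{k+1}}=m+N^k_{s_{k+1}}.
\end{align}
Let $\tau$ be the first time at which one of the $|N^k|$ reaches $a$, and put $\beta:=\hat\beta\ett_{[0,\tau]}$. On $[\tau>s_k]$, $k\geq k_*$, we have $|X_{s_k}-m|\le a$ and hence $0\le h_k\le2a$. So $0\le\beta\le2aL$, and \eqref{eq:X} gives $1\le X\le m+3a$ on $[0,\tau]$.

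Under $\Prob$, the bounded process $X_{\cdot\wedge\tau}$ is the sum of $\int_0^{\cdot\wedge\tau}c_rdr$ and a local martingale. Hence $\E[\int_0^\tau c_rdr]<\infty$, and $\tau<\infty$ a.s.

Under $\bbQ_{k+1}$, on the other hand, $N^k$ is a local martingale. On $[\tau>s_k]$ its total quadratic variation is $h_k^2/\Delta_k\le4a^2/\Delta_k$. The exponential martingale inequality gives $\bbQ_{k+1}(s_k<\tau\le s_{k+1})\le2e^{-\Delta_k/8}$. By \eqref{eq:tail} and consistency,
\begin{align}\label{eq:surv}
\bbQ_j(\tau>s_j)\ge\tfrac12\quad\mbox{for all }j.
\end{align}

\emph{Step 2: the survival probability.} The variables $\bbQ_j(\tau>s_j|\mcF_{s_k})$ decrease in $j\ge k$ to a limit $\delta_k$. We have $\E^\zeta[\delta_{k+1}|\mcF_{s_k}]=\delta_k$, and $\delta_k=0$ on $[\tau\le s_k]$. Setting $\Pi_t:=\E^{\bbQ_k}[\delta_k|\mcF_t]$ on $[0,s_k]$ therefore defines a process on $[0,\infty)$ with values in $[0,1]$. The martingale representation theorem, applied to $\mcE(\zeta*W)\Pi$, shows that $\Pi$ has a continuous version with
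\[
d\Pi=\xi\,dW^\zeta=\xi\,dW+L\xi_1dt
\]
for a locally square integrable $\xi$, whose first component we denote by $\xi_1$. Moreover $\Pi=0$ on $[\tau,\infty)$, and $\Pi_0\ge\frac12$ by \eqref{eq:surv}.

\emph{Step 3: two solutions.} Let $Y:=X$ on $[0,\tau]$ and $Y_t:=X_\tau(1+\tau-t)^+$ for $t>\tau$. Put
\[
S:=Y':=Y-\Pi,\qquad f(t,y,z):=-c_t-L_t(z_1-\beta_t)^+.
\]
Since $Y\ge1$ on $[0,\tau]$ and $\beta\ge0$, we have $(f,S)\in\mcD(c,L)$. With
\[
Z:=\beta e_1,\qquad dK_t:=\ett_{[t>\tau]}\big(c_t+X_\tau\ett_{[t<\tau+1]}\big)dt,
\]
we have $f(t,Y,Z)=-c$ and $dY=c\,dt+Z\,dW-dK$. Also $Y\ge S$, with equality after $\tau$. Thus $Y$ is a solution. With $Z':=Z-\xi$ we have $-f(t,Y',Z')=c+L\xi_1^-$, and hence
\[
dY'=-f(t,Y',Z')dt+Z'dW-\big(dK+L\xi_1^+dt\big).
\]
As $Y'=S$, this is a solution too. Both are bounded and vanish after the finite time $\tau+1$, while $Y_0-Y'_0\ge\frac12$. So (c) fails.
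\end{proof}

\begin{cor}\label{cor:log}
\begin{enumerate}[(i)]
\item Let $c\equiv1$ and let $L$ be deterministic. If $L_t^2/\log t\to0$, statement (b) of Theorem~\ref{thm:sharp} holds. If $\liminf_{t\to\infty}L_t^2/\log t>0$, statement (c) fails.
\item Let $c$ and $L$ be random, with $\int_0^\infty c_tdt=\infty$ a.s.\ and $L^2\le\kappa c$ for a constant $\kappa$. Then (b) holds.
\end{enumerate}
\end{cor}
\begin{proof}
In the first case of (i), $\Delta_k(a)=o(\log k)$ for every $a$. In the second, $\Delta_k(a)\ge2\log k$ for some $a$ and all large $k$. For (ii), replace $L$ by $\sqrt{\kappa c}$, for which $\Lambda(u)=\kappa u$.
\end{proof}

\begin{rem}
Part (ii) applies to every locally bounded $L$ if $c=1+L^2$, including those for which some $\mcE(\zeta*W)$ is a strict local martingale. When $\Lambda$ is random, Theorem~\ref{thm:main} still gives a sufficient condition for uniqueness, but we do not claim that it is necessary.
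\end{rem}

\section{Application to robust optimal stopping}\label{sec:game}
Let $A$ be a compact metric space and $\mcA$ the set of $A$-valued processes. We are given a discount rate $\rho\ge0$, a continuous reward process $\psi$, and processes $\breve a(t,\alpha)\in\R^d$ and $\phi(t,\alpha)\in\R$ that are continuous in $\alpha\in A$. As in \cite{Per} we use the weak formulation, in which a control $\alpha\in\mcA$ gives $W$ the drift $\zeta_t=\breve a(t,\alpha_t)$. Let $\E^\alpha$ be the corresponding expectation on finite horizons, which is well defined by Lemma~\ref{lem:est} below. The stopper maximizes, and the controller minimizes,
\[
J(\tau,\alpha):=\limsup_{T\to\infty}J_T(\tau,\alpha),\qquad J_T(\tau,\alpha):=\E^\alpha\Big[\int_0^{\tau\wedge T}e^{-\rho t}\phi(t,\alpha_t)dt+e^{-\rho(\tau\wedge T)}\psi_{\tau\wedge T}\Big].
\]
A limit over truncated horizons is customary in undiscounted problems; compare \cite{PS}. For an It\^o process $g$ we write $dg=b^gdt+Z^gdW$.

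\begin{ass}\label{ass:game}
There are constants $C_0,k_1>0$ and $q,r,k_0\ge0$, with $k_0=0$ if $\rho=0$, and an It\^o process $\Phi\ge1$ such that:
\begin{enumerate}[i)]
\item $|b^\Phi|\le C_0\Phi$ and $|Z^\Phi|\le C_0$;
\item $|\breve a(t,\alpha)|\le C_0\Phi_t$, $|\psi_t|\le C_0\Phi_t^q$ and $|\phi(t,\alpha)|\le C_0\Phi_t^r$;
\item $\min_{\alpha\in A}\phi(t,\alpha)\le k_0-k_1\Phi_t^{q+2}$.
\end{enumerate}
\end{ass}
Condition iii) concerns only the minimum over $\alpha$. Other controls may give a large positive running reward, as happens when the controller is penalized for distorting the model.

\begin{rem}
The process $\Phi$ measures the size of the state. Suppose that the uncontrolled state $X$ solves a functional SDE with bounded diffusion coefficient. If its drift is bounded by $C(1+|X_t|)$, then $\Phi=(1+|X|^2)^{1/2}$ satisfies i).

If the drift is bounded by $C(1+\sup_{s\le t}|X_s|)$, as in \cite{Per}, put $x:=|X|^2$, $\bar x_t:=\sup_{s\le t}x_s$ and $F:=1+x^2+(\bar x-x)^2$. Since $(\bar x-x)d\bar x=0$, we get $dF=(4x-2\bar x)dx+2d\langle x\rangle$, whence $|b^F|\le CF$ and $|Z^F|\le CF^{3/4}$. So $\Phi:=F^{1/4}$ satisfies i), and it is comparable to $1+\sup_{s\le t}|X_s|$.
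\end{rem}

Define
\[
H(t,z,\alpha):=z\cdot\breve a(t,\alpha)+\phi(t,\alpha),\qquad H^*(t,z):=\min_{\alpha\in A}H(t,z,\alpha).
\]
We consider \eqref{eq:rbsde} with
\begin{align}\label{eq:data}
f(t,y,z):=-\rho y+H^*(t,z),\qquad S:=\psi.
\end{align}
Assumption~\ref{ass:game} is in force from now on. Then Assumption~\ref{ass:local} holds with $\mu=-\rho$, $L^y=\rho$ and $L=C_0\Phi$, and the times $\eta_n:=\inf\{t\geq0:\Phi_t\ge n\}\wedge n$ are regular.

\subsection{Growth and exit estimates}
\begin{lem}\label{lem:est}
\begin{enumerate}[(a)]
\item For every $\zeta\in\mcZ^L$, the process $\mcE(\zeta*W)$ is a martingale, and $\sup_{t\le T}\Phi_t$ has moments of all orders under $\mcE(\zeta*W)_Td\Prob$.
\item Let $m>0$, $s\ge0$, $N\ge1$ and $g:=(N+\Phi^m)^s$. Then $|b^g|+\Phi|Z^g|\le Cg\,\Phi^m/(N+\Phi^m)$, where $C$ does not depend on $N$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is classical (compare \cite{Ben}). Under $\bbQ^\zeta_{\eta_n}$ and up to $\eta_n$, the drift of $\Phi$ is bounded by $C\Phi$ and its diffusion coefficient by $C_0$. The Burkholder--Davis--Gundy and Gr\"onwall inequalities bound $\E^\zeta[\sup_{t\le T\wedge\eta_n}\Phi_t^j]$ uniformly in $n$, for each $j\ge2$. Hence $\E[\mcE(\zeta*W)_T]\ge\bbQ^\zeta_{\eta_n}(\eta_n>T)\to1$, and the moments are finite by Fatou's lemma.

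For (b), put $P:=\Phi^m$. It\^o's formula gives $|b^P|+\Phi|Z^P|\le CP$ and
\[
\frac{dg}{g}=\frac{s\,dP}{N+P}+\frac{s(s-1)|Z^P|^2}{2(N+P)^2}dt,
\]
from which the bound follows.
\end{proof}

Fix $B\ge C_0$ and put
\[
g:=B\big(N+\Phi^{q+2}\big)^{q/(q+2)}+k_0/\rho,\qquad U^0:=-g,\qquad U^1:=g,
\]
where $k_0/\rho:=0$ if $\rho=0$. By Lemma~\ref{lem:est}(b), $|b^g|+L|Z^g|\le CBN^{-2/(q+2)}\Phi^{q+2}$. We fix $N$ so large that this is at most $\frac12k_1\Phi^{q+2}$. Then, for $\theta\in[0,1]$,
\begin{align}\label{eq:band}
b^\theta+f(t,U^\theta,Z^\theta)\le-\rho U^\theta+k_0-\tfrac12k_1\Phi^{q+2}.
\end{align}
As $k_0\le\rho g$ and $|\psi|\le g$, the case $\theta=1$ shows that $U^0$ and $U^1$ form a band, of width $G=2g$. We have $B\Phi^q\le g\le C\Phi^q$, so we can choose $\kappa>0$ with $4\kappa g\le k_1\Phi^q$. The right side of \eqref{eq:band} is then at most $2\rho g-2\kappa g\Phi^2$. Thus the band has cost rate
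\[
c=\kappa\Phi^2-\rho
\]
after time $0$, and $\tilde L\le C\Phi$. This rate can be negative, so we replace Lemma~\ref{lem:exit} by an estimate of Foster--Lyapunov type.

\begin{lem}\label{lem:lyap}
There is $\gamma>0$ with the following property. For each $l$ there is a constant $C$ such that
\[
\E^\zeta\big[e^{(\gamma-\rho)\eta}\,\Phi_\eta^{q+1}\ett_{[D_\sigma>\eta]}\big]\le C
\]
for all solutions $Y$ in the band, all $\zeta\in\mcZ^L$, all $n$, and all stopping times with $\sigma\le\eta_l$ and $\sigma\le\eta\le\eta_n$.
\end{lem}
\begin{proof}
We work under $\bbQ^\zeta_{\eta_n}$ on $[\sigma,D_\sigma\wedge\eta]$. Let $\Theta:=(N'+\Phi^2)^{(q+1)/2}$ with $N'\geq1$. By Lemma~\ref{lem:est}(b) there is $C_1\ge1$, independent of $N'$, such that the drift of $\Theta$ is at most $C_1\Theta\Phi^2/N'$ and $|Z^\Theta|\le C_1\Theta$. Choose $\lambda>0$ with
\[
\lambda\kappa\Phi^2-\tfrac12(\tilde L+C_1)^2\ge\Phi^2,
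\]
and then set $N':=4C_1e^\lambda$. With $w$ as in Lemma~\ref{lem:w}, let $u:=e^{\lambda(w-1)}\in[e^{-\lambda},1]$ and $V:=\Theta(2-u)\in[\Theta,2\Theta]$. By It\^o's formula and Lemma~\ref{lem:w}, the drift $v$ of $V$ satisfies
\begin{align*}
v&\le\frac{2C_1}{N'}\Theta\Phi^2-\Theta u\Big(\lambda c-\lambda(\tilde L+C_1)|z|+\tfrac12\lambda^2|z|^2\Big)\\
&\le\tfrac12e^{-\lambda}\Theta\Phi^2-\Theta u(\Phi^2-\lambda\rho)\ \le\ \Theta\big(\lambda\rho-\tfrac12e^{-\lambda}\Phi^2\big).
\end{align*}
Take $0<\gamma\le e^{-\lambda}/8$, with $\gamma\le\rho/2$ if $\rho>0$. Then
\[
v+\gamma V\le\Theta\big(\lambda\rho-\tfrac14e^{-\lambda}\Phi^2\big).
\]
The right side is negative if $\rho=0$, and bounded above by a constant if $\rho>0$. The drift of $e^{(\gamma-\rho)t}V_t$ is accordingly at most $0$ or $Ce^{-\rho t/2}$. This process is bounded on $[0,\eta_n]$, so its expectation at $D_\sigma\wedge\eta$ is at most $\E^\zeta[e^{\gamma\sigma}V_\sigma]+C$, which is bounded in terms of $l$. The claim follows since $V\ge\Phi^{q+1}$.
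\end{proof}

\subsection{The reflected BSDE of the game}
\begin{prop}\label{prop:game}
Under Assumption~\ref{ass:game}, equation \eqref{eq:rbsde} with the data \eqref{eq:data} has exactly one solution for which $Y/\Phi^q$ is bounded.
\end{prop}
\begin{proof}
At $\eta_n$ either $\eta_n=n$ or $\Phi_{\eta_n}\ge n$. Since $G\le C\Phi^q$, Lemma~\ref{lem:lyap} bounds the expectation in \eqref{eq:crit} by $C\max(e^{-\gamma n},1/n)$. By Proposition~\ref{prop:crit} the band contains exactly one solution, and $Y/\Phi^q$ is bounded for it. Any two solutions with this growth lie in the band if $B$ is large enough.
\end{proof}

\begin{rem}\label{rem:exponent}
If $\rho\le q$, the proposition becomes false when $q+2$ in iii) is replaced by any $p<q+2$. It suffices to consider $p>q$. Take $\Phi_t=L_t=e^t$ and $c_t=e^{(p-q)t}$. Then $2\Lambda(u)=(1+(p-q)u)^{2/(p-q)}-1$, so $\Delta_k(a)$ grows like a positive power of $k$ and \eqref{eq:test} fails. With $Y,K,\beta,\Pi,\xi$ from the proof of Theorem~\ref{thm:sharp}, put $A:=[0,1]$, $\tilde Y_t:=e^{qt}Y_t$ and
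\[
\psi_t:=\tilde Y_t-e^{\rho t}\Pi_t,\qquad\breve a(t,\alpha):=-\alpha e^te_1,\qquad\phi(t,\alpha):=-e^{pt}-(q-\rho)\tilde Y_t+\alpha e^{(q+1)t}\beta_t.
\]
Conditions i) and ii) hold, $\phi(t,0)\le-\Phi_t^p$, and
\[
H^*(t,z)=-e^{pt}-(q-\rho)\tilde Y_t-e^t(z_1-e^{qt}\beta_t)^+.
\]
The computation of Step 3 shows that $\tilde Y$ and $\psi$ are distinct solutions, with reflection terms $e^{qt}dK$ and $e^{qt}dK+e^{\rho t}L\xi_1^+dt$. Both are bounded by $C\Phi^q$.
\end{rem}

\subsection{A saddle point in infinite horizon}
Let $(Y,Z,K)$ be the solution of Proposition~\ref{prop:game}. By measurable selection \cite{Ben} there is $\alpha^*\in\mcA$ with $H(t,Z_t,\alpha^*_t)=H^*(t,Z_t)$. Put $\tau^*:=\inf\{t\ge0:Y_t=\psi_t\}$.

\begin{thm}\label{thm:game}
Under Assumption~\ref{ass:game},
\[
J(\tau,\alpha^*)\le Y_0=J(\tau^*,\alpha^*)\le J(\tau^*,\alpha)\quad\mbox{for all }(\tau,\alpha)\in\mcT\times\mcA.
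\]
In particular $Y_0=\sup_\tau\inf_\alpha J(\tau,\alpha)=\inf_\alpha\sup_\tau J(\tau,\alpha)$. If $\rho=0$, there are $C,\gamma>0$ such that $\E^\alpha[\ett_{[\tau^*>T]}]\le Ce^{-\gamma T}$ for all $\alpha\in\mcA$ and $T\ge0$.
\end{thm}
\begin{proof}
For $\alpha\in\mcA$ put $\zeta_t:=\breve a(t,\alpha_t)$ and $I^\alpha_t:=e^{-\rho t}Y_t+\int_0^te^{-\rho s}\phi(s,\alpha_s)ds$. Then
\[
dI^\alpha_t=e^{-\rho t}\Big(\big(H(t,Z_t,\alpha_t)-H^*(t,Z_t)\big)dt-dK_t+Z_tdW^\zeta_t\Big),
\]
and $\E^\alpha[\sup_{t\le T}|I^\alpha_t|]<\infty$ by Lemma~\ref{lem:est}(a). Hence $I^{\alpha^*}$ is a supermartingale on $[0,T]$ under $\E^{\alpha^*}$. Since $\psi\le Y$, we get $J_T(\tau,\alpha^*)\le Y_0$ for all $\tau$ and $T$.

For any $\alpha$, the process $I^\alpha_{\cdot\wedge\tau^*}$ is a submartingale under $\E^\alpha$, because $K$ vanishes up to $\tau^*$. Therefore
\[
J_T(\tau^*,\alpha)\ge Y_0-\E^\alpha\big[e^{-\rho T}(Y_T-\psi_T)\ett_{[\tau^*>T]}\big].
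\]
Lemma~\ref{lem:lyap} with $\sigma=0$ and $\eta=T\wedge\eta_n$, followed by Fatou's lemma, gives
\[
\E^\alpha\big[e^{-\rho T}\Phi_T^{q+1}\ett_{[\tau^*>T]}\big]\le Ce^{-\gamma T},
\]
uniformly in $\alpha$. This proves the last assertion. As $Y-\psi\le C\Phi^q$, it also gives $J_T(\tau^*,\alpha)\ge Y_0-Ce^{-\gamma T}$. Letting $T\to\infty$ we obtain $J(\tau,\alpha^*)\le Y_0\le J(\tau^*,\alpha)$, and the choice $(\tau,\alpha)=(\tau^*,\alpha^*)$ gives the equality.
\end{proof}

\end{document}
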